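# The Half-Sample Mode for Uniform Mixing Processes: Optimal Rates and Asymptotic Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The half-sample mode is found by repeatedly keeping the shortest half of the data, and it needs no bandwidth. We study it for stationary uniform mixing sequences whose interval counts have variance at most a constant times their mean. Independent sampling is included. If the density is unimodal and falls from its peak like $|x-\theta|^\beta$, the estimate attains the minimax rate $n^{-1/(2\beta+1)}$, whatever the value of $\beta>0$. At every log-concave density with a unique mode, its mean absolute error is at most a constant times the risk of the hardest two-point log-concave problem at that density with independent data. The constant depends neither on the density nor on $n$. For a continuous, strictly unimodal density whose peak has a symmetric power as leading term, and under a local condition on the bivariate densities, we also obtain the asymptotic distribution. It is that of a functional of Brownian motion, with a parameter that enters periodically in $\log n$.

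**AMS Subject Classification:** 62G05, 62G20, 62G30

**Keywords:** Half-Sample Mode, Adaptive Estimation, Log-Concave Density, Local Minimax Risk, Uniform Mixing.

## 1. Introduction

Parzen (1962) estimated the mode $\theta$ of a density $f$ by the maximizer of a kernel estimate. Abdulal (1986) studied the consistency and asymptotic normality of this estimate under uniform mixing, assuming three derivatives and a narrow range of bandwidths. The appropriate bandwidth depends on the unknown shape of the peak. The same difficulty affects the window estimates of Chernoff (1964) and Venter (1967).

Robertson and Cryer (1974) proposed to pass repeatedly to the shortest interval containing a prescribed share of the remaining observations, and proved consistency. Bickel and Frühwirth (2006) called the version with share one half the *half-sample mode*, and documented its speed and robustness. To our knowledge, neither its exact rate nor its asymptotic distribution has been found, even for independent observations. The obstacle is that about $\log_2 n$ minimizations are carried out on the same data, and none of them can be undone.

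Optimality results are known for other procedures with independent data. For a peak of order $\beta$ the minimax rate is $n^{-1/(2\beta+1)}$; see Has'minskii (1979) for $\beta=2$ and Arias-Castro, Qiao and Zheng (2022) in general. The latter authors obtain adaptation to $\beta$ with a recursively refined histogram. Balabdaoui, Rufibach and Wellner (2009) found the limit law of the mode of the log-concave maximum likelihood estimate at smooth peaks. Cai, Chen and Zhu (2024) built a bisection procedure for the minimizer of a convex function in Gaussian noise. It is optimal at each individual function, in the two-point sense of Cai and Low (2015).

We show that the half-sample mode, unmodified, has optimality properties of both kinds and keeps them under uniform mixing. Section 2 states the dependence conditions and gives two lemmas on interval counts. Section 3 proves an exponential inequality for unimodal densities satisfying a growth condition. It yields the minimax rate for every $\beta$ and optimality at every log-concave density with a unique mode. Section 4 gives the asymptotic distribution and a confidence interval for regular, locally symmetric peaks.

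## 2. Estimation of the Probabilities of Short Intervals

Let $\{X_n\}$ be a strictly stationary real sequence with density $f$ and distribution function $F$. Let $\varphi(n)$ be the least number such that

$$|P(E\cap E')-P(E)P(E')|\le\varphi(n)P(E)$$

for all $m$, $E\in\sigma(X_1,\dots,X_m)$ and $E'\in\sigma(X_{m+n},X_{m+n+1},\dots)$. Uniform mixing means that $\varphi(n)\to0$.

The variables $U_i=F(X_i)$ are uniform on $(0,1)$. For an interval $A\subset[0,1]$ of length $|A|$, put

$$N_n(A)=\#\{i\le n:U_i\in A\},\qquad \Delta_n(A)=\sup_{A'\subset A}\big|N_n(A')-n|A'|\big|,$$

where $A'$ runs over subintervals. We use the following conditions.

**(M1)** $\varphi(g)\le1/8$ for some integer $g\ge1$.

**(M2)** $\operatorname{Var}N_n(A)\le vn|A|$ for some $v\ge 1$, all $n$ and all intervals $A$.

**(M3)** $\varphi(n)\to0$, each pair $(X_1,X_j)$, $j\ge2$, has a density $f_j$, and $\sum_{j\ge2}|f_j(x,y)-f(x)f(y)|$ is bounded near $(\theta,\theta)$.

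**Remark 1.** Independent sequences satisfy all three conditions, with $g=v=1$. Conditions (M1) and (M2) hold whenever $\sum_j\varphi^{1/2}(2^j)<\infty$ (Ibragimov, 1975), and they allow repeated observations. The bound in (M3) is a local form of condition (v) in Theorem 1 of Abdulal (1986). We need it only for the asymptotic distribution.

The letters $C,c$ denote positive constants that may change from line to line.

**Lemma 1.** Suppose that (M1) and (M2) hold. If $|A|\le w$ and $0<\varepsilon\le1$, then

$$P[\Delta_n(A)>\varepsilon nw]\le C\exp(-cnw\varepsilon^2),$$

where $C,c$ depend only on $g,v$.

**Proof.** Write $S_k=N_k(A)-k|A|$. We first prove

$$P\big[|S_n|>C(\sqrt{n|A|t}+t)\big]\le e^{-t},\qquad t\ge1,\tag{1}$$

by a stopping argument of the type used by Peligrad (1985). Let $K=\lceil t\rceil$, $m=\lceil n/K\rceil$, $d=4\sqrt{vm|A|}+g$ and $\mathcal F_i=\sigma(X_1,\dots,X_i)$. Deleting the first $g$ terms and applying Chebyshev's inequality gives

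$$P[|S_{i+k}-S_i|>d\mid\mathcal F_i]\le\tfrac1{16}+\tfrac18<\tfrac14,\qquad k\le m.$$

Let $M_i=\max_{k\le m}|S_{i+k}-S_i|$. Conditioning at the first passage above $2d$ gives

$$\tfrac34P[M_i>2d\mid\mathcal F_i]\le P[|S_{i+m}-S_i|>d\mid\mathcal F_i]\le\tfrac14 .$$

At that passage the absolute value of the sum is at most $3d$. Restarting at successive passages, we obtain $P[M_i>3ld\mid\mathcal F_i]\le3^{-l}$. Hence

$$E[e^{M_i/(3d)}\mid\mathcal F_i]\le\sum_{l\ge0}e^{l+1}3^{-l}<e^4.$$

Cut the sample into $K$ stretches of at most $m$ terms. Then $Ee^{|S_n|/(3d)}\le e^{4K}$, so $P[|S_n|>15dK]\le e^{-K}$. This proves (1).

Now let $1\le t\le nw$, and let $k_0$ be the least integer with $2^{k_0}\ge\sqrt{nw/t}$. For $0\le k\le k_0$, apply (1) with $t+2k$ to the $2^k$ dyadic subintervals of $A$ of level $k$. The total exceptional probability is at most $2e^{-t}$.

Any subinterval of $A$ lies between two unions of cells of level $k_0$ whose lengths differ by at most $2w2^{-k_0}$. Each union splits into at most two dyadic intervals per level. Outside the exceptional event, therefore,

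$$\Delta_n(A)\le 2nw2^{-k_0}+C\sum_{k\le k_0}\Big(\sqrt{nw2^{-k}(t+2k)}+t+2k\Big)\le C_1\sqrt{nwt},$$

with $C_1\ge1$. Take $t=nw\varepsilon^2/C_1^2$. If this is less than 1, the lemma is trivial. ∎

**Lemma 2.** Suppose that (M2) and (M3) hold and that $f$ is continuous and positive at $\theta$. Let $u_0=F(\theta)$, $\delta=\delta_n\to0$ and $n\delta\to\infty$. Then

$$W_n(s)=(n\delta)^{-1/2}\{N_n([0,u_0+\delta s])-N_n([0,u_0])-n\delta s\}$$

converges in distribution, in the uniform norm on compact sets, to a standard two-sided Brownian motion $W$.

**Proof.** Fix $r,\zeta>0$. By Lemma 1, for large $n$ the oscillation of $W_n$ on an interval of length $r$ exceeds $\zeta$ with probability at most $Ce^{-c\zeta^2/r}$. This gives asymptotic equicontinuity.

A fixed linear combination of values of $W_n$ has the form

$$(n\delta)^{-1/2}\sum_{i\le n}\{\chi_n(X_i)-E\chi_n(X_i)\}.$$

Here $\chi_n$ is uniformly bounded and vanishes outside an $O(\delta)$ neighbourhood of $\theta$. Also $E\chi_n^2(X_1)=\sigma^2\delta$, where $\sigma^2$ is the variance of the same combination of values of $W$. By (M3), the sum of $m$ consecutive terms in braces has variance $m(\sigma^2\delta+O(\delta^2))$, uniformly in $m$.

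Cut the sample into $K$ nearly equal stretches and delete the first $g'$ terms of each. For fixed $K$ and $g'$ the deleted terms are negligible. The normalized sums over the stretches have variances $\sigma^2/K+o(1)$. By (1), their third absolute moments are at most $CK^{-3/2}+o(1)$. The characteristic function of their total differs from the product of their characteristic functions by at most $CK\varphi(g')$. Letting $n$, then $g'$, then $K$ tend to infinity gives the limit $N(0,\sigma^2)$. ∎

## 3. Estimation of the Mode

Let $n\ge3$, and let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics. A *block* is a run of consecutive order statistics, and its length is its range. Put $m_j=\lceil n2^{-j}\rceil$, and let $B_0$ be the whole sample. As long as $m_{j-1}\ge3$, let $B_j$ be a shortest block of size $m_j$ inside $B_{j-1}$. Ties may be broken by any measurable rule. Let $I_j$ be the interval spanned by $B_j$. The **half-sample mode** $\theta_n$ is the midpoint, or any other measurably chosen point, of the last $I_j$.

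The first and last blocks of size $m_j$ in $B_{j-1}$ share at most one index. Hence

$$|I_j|\le\tfrac12|I_{j-1}|.\tag{2}$$

Also, if more than $n/2$ observations lie in $[y,z]$, then

$$I_1\cap[y,z]\ne\emptyset\quad\text{and}\quad|I_1|\le z-y.\tag{3}$$

From now on $f$ is unimodal: it is nondecreasing on $(-\infty,\theta]$ and nonincreasing on $[\theta,\infty)$, and $f(\theta)<\infty$. Let $Q$ be the inverse of $F$ on $(0,1)$. It is an indefinite integral of $q=1/(f\circ Q)$. Put $u_0=F(\theta)$ and $D=Q(7/8)-Q(1/8)$. The relative drop of the density is

$$\eta(s)=1-\frac{f(Q(u_0+s))}{f(\theta)}\quad\text{if }0<u_0+s<1,$$

with $\eta(s)=1$ for all other $s\neq0$. On each side of 0 it is nondecreasing in $|s|$. Our growth condition is that, for some $R\ge2$,

$$\eta(Rs)\ge2\eta(s)\quad\text{whenever }0<u_0+Rs<1.\tag{4}$$

**Theorem 1.** Suppose that

(i) (M1) and (M2) hold;

(ii) $f$ is unimodal and satisfies (4).

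Then for $0<w\le1/(8R)$ and either choice of sign,

$$P[\pm(\theta_n-\theta)>17RDw]\le C\exp\{-cnw\,\eta(\pm w)^2\},\tag{5}$$

where $C,c$ depend only on $g,v,R$.

**Proof.** By reflection it suffices to treat the plus sign. Put $t=nw\eta(w)^2$. We may assume that $t\ge1$.

Let $\ell_j=2^{-j}$, and let $J\ge1$ be the largest integer with $\ell_J\ge4Rw$. Since $n\ell_J\ge8$, the block $B_J$ is defined. With $\gamma=\log2/\log R\le 1$, set for $0\le j\le J$

$$s_j=\frac{\ell_j}{4R}\ge2^{J-j}w,\qquad w_j=\tfrac12(1-2^{-\gamma})2^{-\gamma(J-j)}w,\qquad z_j=u_0+\sum_{i=0}^jw_i.$$

Thus $z_J\le u_0+w/2$. Write $F(I_j)=[a_j,a_j']$. We shall show that, with high probability,

$$a_j\le z_j,\qquad 0\le j\le J.\tag{6}$$

Stage $j$ is thereby allowed to move the left end past the mode by a further amount $w_j$. Early stages get small allowances, but they compare very different values of $f$. This makes the error probabilities summable without a factor depending on $J$.

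*Step 1: the good events.* Call stage $j$ *wide* if $u_0+\ell_j/4\ge1$. In that case let $G_j=\{N_n([u_0,1])<n\ell_j\}$. Lemma 1 gives $P(G_j^c)\le Ce^{-cn\ell_j}$. On $G_j$ we have $a_j<u_0$.

If stage $j$ is not wide, put $\eta_j=\eta(s_j)$. Iterating (4) gives

$$\eta_j\ge\tfrac12\,2^{\gamma(J-j)}\eta(w).$$

Moreover $(1-\eta(Rs_j))/(1-\eta_j)\le1-\eta_j$, so

$$q(u)\le(1-\eta_j)\,q(u')\qquad\text{for }u_0<u\le u_0+s_j,\quad u_0+\ell_j/4\le u'<1.\tag{7}$$

Let $\varepsilon_j=\eta_j/(100R)$ and $T_j=[u_0,u_0+3\ell_j]\cap[0,1]$. Let $G_j$ be the event that

$$\big|N_n(A)-n|A|\big|\le\varepsilon_jn\max(|A|,w_j)\quad\text{for all intervals }A\subset T_j.\tag{8}$$

Cut $T_j$ into cells of length $w_j$, the last possibly shorter. There are at most $C4^{J-j}$ cells, and (8) holds if $\Delta_n\le\varepsilon_jnw_j/3$ on each of them. Since $nw_j\varepsilon_j^2\ge c2^{\gamma(J-j)}t$, Lemma 1 gives

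$$P(G_j^c)\le C4^{J-j}\exp(-c2^{\gamma(J-j)}t).$$

This bound also covers wide stages. Summing over $j$, we find that $G=\bigcap_{j\le J}G_j$ has probability at least $1-Ce^{-ct}$.

*Step 2: (6) holds on $G$.* We use induction, and need only consider stages that are not wide. For $j=0$, (8) shows that $[u_0,z_0]$ contains an observation, so $a_0\le z_0$.

Let $j\ge1$ and $z=z_{j-1}$. Suppose that $a_{j-1}\le z$ but $a_j>z_j$. Let $i$ be the first index with $U_{(i)}>z$, and let $B_j$ begin at index $i+k$, where $k\ge0$. The block $B_{j-1}$ begins before index $i$. Hence the block of size $m_j$ beginning at $i$ competed at stage $j$, and

$$k\le m_{j-1}-m_j-1\le m_j-1.$$

Put $y=U_{(i+m_j-1)}$, so that $a_j\le y\le a_j'$. The minimality of $B_j$ gives $Q(a_j')-Q(a_j)\le Q(y)-Q(z)$, that is,

$$\int_y^{a_j'}q\le\int_z^{a_j}q.\tag{9}$$

The interval $(z,y]$ contains at least $n\ell_j$ observations, so (8) forces $y>u_0+\ell_j/4$. The interval $(z,a_j')$ contains fewer than $2n\ell_j+1$ observations, so (8) forces $a_j'\in T_j$.

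Put $x=a_j-z\in[w_j,3\ell_j]$ and $x'=a_j'-y$. Even if there are ties,

$$(1-\varepsilon_j)nx\le N_n((z,a_j))\le k\le N_n([y,a_j'])\le nx'+\varepsilon_jn\max(x',x).$$

Thus $x'\ge(1-2\varepsilon_j)x$. Since $q$ is nondecreasing on $(u_0,1)$,

$$\int_y^{a_j'}q\ge\Big(1-\frac{\eta_j}{50R}\Big)x\,q(y).$$

On the other hand, the part of $(z,a_j)$ below $u_0+s_j$ has length at least $\min(x,s_j/2)\ge x/(24R)$. Using (7) on this part and $q\le q(y)$ on the rest, we get

$$\int_z^{a_j}q\le\Big(1-\frac{\eta_j}{24R}\Big)x\,q(y).$$

These two bounds contradict (9). This proves (6).

*Step 3: return to the original scale.* We work on $G$. If stage $J$ is wide, the left end of $I_J$ is below $\theta$. Otherwise $u_0+Rw<1$, and (4) gives $\eta(w)\le1/2$. By (6), the left end is then at most

$$Q(u_0+w/2)\le\theta+w/f(\theta)\le\theta+RDw,$$

because $Df(\theta)\ge3/4$.

By (3) and Lemma 1, $|I_1|\le D$ except with probability $Ce^{-cn}\le Ce^{-ct}$. In that case (2) gives $|I_J|\le2\ell_JD\le16RDw$. Since $\theta_n\in I_J$, (5) follows. ∎

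**Corollary 1.** Suppose that (M1) and (M2) hold, that $f$ is unimodal, and that for some $\beta,b_1,b_2>0$ and all small $|x|$,

$$b_1|x|^\beta\le f(\theta)-f(\theta+x)\le b_2|x|^\beta.$$

Then there are $C,c,x_0>0$, depending on $f,g,v$, such that

$$P[|\theta_n-\theta|>x]\le C\exp(-cnx^{2\beta+1}),\qquad0<x\le x_0.$$

In particular $\theta_n-\theta=O_P(n^{-1/(2\beta+1)})$, and $\theta_n\to\theta$ with probability one.

**Proof.** We have $c_1|s|^\beta\le\eta(s)\le c_2|s|^\beta$ for small $|s|$. Since $\eta$ is monotone on each side and bounded, this extends, with other constants, to all $s$ with $0<u_0+s<1$. Hence (4) holds once $c_1R^\beta\ge2c_2$. Apply Theorem 1, and then the Borel–Cantelli lemma. ∎

We next compare $\theta_n$ with the best that can be done at an individual density. Let $\mathcal L$ be the class of upper semicontinuous log-concave densities $p$ with a unique mode $\theta(p)$. With $H^2(f,p)=\int(\sqrt f-\sqrt p)^2$, define

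$$\omega_f(\varepsilon)=\sup\{|\theta(p)-\theta(f)|:p\in\mathcal L,\ H^2(f,p)\le\varepsilon\},$$

$$r_n(f)=\sup_{p\in\mathcal L}\ \inf_T\ \max\{E_f|T-\theta(f)|,\ E_p|T-\theta(p)|\}.$$

The first quantity is a local version of the modulus of Donoho and Liu (1991). In the second, $T$ is based on $n$ *independent* observations and may use the knowledge that the density is either $f$ or $p$.

**Theorem 2.** Suppose that

(i) (M1) and (M2) hold;

(ii) $f\in\mathcal L$.

Then for all $n\ge3$ and $1\le t\le n$,

$$P[|\theta_n-\theta|>C\omega_f(t/n)]\le Ce^{-ct},\tag{10}$$

$$E|\theta_n-\theta|\le C\omega_f(1/n)\le 8e^2C\,r_n(f).\tag{11}$$

The constants depend only on $g,v$. For independent observations they are absolute.

**Proof.** By an affine change of variable, take $\theta=0$ and $f(0)=1$. The function $f\circ Q$ has the nonincreasing derivative $(f'/f)\circ Q$, so it is concave. Hence (4) holds with $R=2$.

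Concavity also gives $f(Q(u))\ge u$ for $u\le u_0$ and $f(Q(u))\ge1-u$ for $u\ge u_0$. Therefore $D\le2\log4<3$ and $P[|X_1|>x]\le e^{-x}$. By (3), Markov's inequality and Lemma 1,

$$P[|\theta_n|>3x]\le\min(2e^{-x},Ce^{-cn}),\qquad x\ge2.\tag{12}$$

For $0<\varepsilon\le1$ define

$$\rho(\varepsilon)=\sup\{|s|:0<|s|\le1,\ |s|\eta(s)^2\le\varepsilon\}.$$

Then $\rho(\varepsilon)\ge\varepsilon$, and $\rho(t\varepsilon)\le t\rho(\varepsilon)$ for $1\le t\le1/\varepsilon$. If $\rho(t/n)\le1/32$, apply Theorem 1 with $w=2\rho(t/n)$. Otherwise apply (12) with $x=2$. In both cases

$$P[|\theta_n|>204\,\rho(t/n)]\le Ce^{-ct},\qquad1\le t\le n.\tag{13}$$

Integrate (13), using $\rho(t/n)\le t\rho(1/n)$, and use (12) for the remaining tail. This gives

$$E|\theta_n|\le C\rho(1/n)+Ce^{-cn}\le C\rho(1/n).\tag{14}$$

We now show that $\omega_f(65\varepsilon)\ge\rho/2$, where $\rho=\rho(\varepsilon)$. If $\rho\le8\varepsilon$, take $p=f(\cdot-\rho)$. Since $f$ has total variation 2,

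$$H^2(f,p)\le\int|f-p|\le2\rho\le16\varepsilon.$$

Suppose that $\rho>8\varepsilon$. Choose $s$ with $|s|\ge\rho/2$ and $|s|\eta(s)^2\le\varepsilon$. Then $\mu=\eta(s)\le\sqrt{2\varepsilon/\rho}<1/2$. So $x_*=Q(u_0+s)$ is defined, and $|x_*|\ge|s|\ge\rho/2$. The function $\tilde f=\min(f,1-\mu)$ is log-concave and is maximal at $x_*$.

If $|s'|\ge4\rho$ and $0<u_0+s'<1$, then, taking the sign of $s'$,

$$\eta(s')\ge2\eta(\pm2\rho)>2\sqrt{\varepsilon/(2\rho)}\ge\mu.$$

Thus the set $\{f>1-\mu\}$ has probability at most $8\rho$, and

$$\int\Big(\sqrt f-\sqrt{\tilde f}\Big)^2\le8\rho\mu^2\le16\varepsilon.$$

Normalizing $\tilde f$ at most doubles the $L^2$ distance between the square roots. Multiply the result by $e^{-\zeta|x-x_*|}$, with $\zeta>0$ small, and normalize again. We obtain $p\in\mathcal L$ with mode $x_*$ and $H^2(f,p)\le65\varepsilon$, as required.

It follows that $\rho(\varepsilon)\le65\rho(\varepsilon/65)\le130\,\omega_f(\varepsilon)$. With (13) and (14), this proves (10) and the first inequality in (11).

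The last step is Le Cam's two-point argument. If $H^2(f,p)\le t/n\le1$, the Hellinger affinity of the $n$-fold products is at least $(1-t/(2n))^n\ge e^{-t}$. The two error probabilities of any test therefore sum to at least $e^{-2t}/2$. So, under $f$ or under $p$, any estimate misses the mode by at least $|\theta(p)-\theta(f)|/2$ with probability at least $e^{-2t}/4$. Taking $t=1$ gives $r_n(f)\ge\omega_f(1/n)/(8e^2)$. ∎

**Remark 2.** The last paragraph shows that (10) is also optimal in the two-point sense, up to constants, for every $t\in[1,n]$. Theorem 2 assumes no smoothness. It covers corners, skew peaks, peaks that are flat to infinite order, and modes at an end of the support.

## 4. Asymptotic Distribution of the Half-Sample Mode

We first construct the limit. Fix $\beta>0$, let $W$ be a standard two-sided Brownian motion, and put

$$\Psi(s)=\int_0^s|u|^\beta du,\qquad Y=W+\Psi.$$

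For $\lambda>0$, let $A_0(\lambda)$ be the interval of length $\lambda$ in $[-2\lambda,2\lambda]$ over which the increment of $Y$ is least. For $k\ge1$, let $A_k(\lambda)$ be the interval of length $\lambda2^{-k}$ in $A_{k-1}(\lambda)$ with the least increment. These closed intervals shrink to a point $Z(\lambda)$.

**Lemma 3.**

(a) For each $\lambda$, all these minimizers are unique with probability one.

(b) For each $\tau>0$, the sequence $Z(2^k\tau)$ is almost surely constant for large $k$. Its final value $Z_\tau$ satisfies $Z_{2\tau}=Z_\tau$.

(c) The law of $Z_\tau$ is symmetric, has no atoms, and is weakly continuous in $\tau$.

**Proof.** (a) Suppose that the first tie occurs at step $k$, between intervals of length $\lambda'=\lambda2^{-k}$ with left ends $s<s'$. Choose a rational interval $[y_1,y_2]$ inside $(\max(s',s+\lambda'),\,s'+\lambda')$ that avoids the endpoints of $A_0,\dots,A_{k-1}$. Let $\chi$ be 0 to the left of $y_1$, 1 to the right of $y_2$, and linear in between. There are closed rational neighbourhoods $V$ of $s$ and $V'$ of $s'$ on which $\chi(\cdot+\lambda')-\chi$ equals 0 and 1 respectively.

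There are countably many choices of $(k,y_1,y_2,V,V')$. Fix one, and let $\mathcal E$ be the set of continuous paths with these two properties:

- the minimizers before step $k$ are unique, and their endpoints avoid $[y_1,y_2]$;
- at step $k$, both $V$ and $V'$ contain admissible left ends, and the least increments over these two sets are equal.

It suffices to show that $P[Y\in\mathcal E]=0$. Let $y\in\mathcal E$ and let $a\ne0$ be small. Adding $a\chi$ changes each earlier criterion by a constant near its minimizer, and by $O(a)$ elsewhere. So the earlier minimizers do not move, while the two minima at step $k$ now differ by $a$. Thus $y+a\chi\notin\mathcal E$.

Consequently, for every path $y$ the set $\{a:y+a\chi\in\mathcal E\}$ consists of isolated points. By Fubini's theorem, $P[Y+a\chi\in\mathcal E]=0$ for almost every $a$. The set $\mathcal E$ depends only on increments, so the Cameron–Martin theorem gives $P[Y\in\mathcal E]=0$.

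Part (a) has the following consequence, which we call *stability*. Perturb a path with unique minimizers uniformly by $o(1)$. Perturb the initial search range and each interval length by $o(1)$ too, and possibly restrict endpoints to a grid of mesh $o(1)$. Then, by compactness and induction on $k$, any minimizer chosen at step $k$ converges to $A_k(\lambda)$. Hence the final point converges to $Z(\lambda)$.

(b) Call an interval *central* if its midpoint is within one tenth of its length from 0. The function $\Psi(s+1)-\Psi(s)$ has its unique minimum at $s=-1/2$. The process $\lambda^{-\beta-1}Y(\lambda\,\cdot)$ has the law of $\Psi+\lambda^{-\beta-1/2}W$. Hence

$$P[A_0(\lambda)\text{ is not central}]\le C\exp(-c\lambda^{2\beta+1}).$$

If $A_0(2\lambda)$ and $A_0(\lambda)$ are both central, then $A_0(\lambda)\subset A_0(2\lambda)\subset[-2\lambda,2\lambda]$. In that case $A_1(2\lambda)=A_0(\lambda)$ and $Z(2\lambda)=Z(\lambda)$. The Borel–Cantelli lemma proves (b). Summing the probabilities also gives

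$$P[Z_\tau\ne Z(\lambda)]\le C\exp(-c\lambda^{2\beta+1}),\qquad\lambda=2^k\tau\ge1.\tag{15}$$

(c) Symmetry holds because $-Y(-\,\cdot)$ has the law of $Y$. Continuity in $\tau$ follows from stability and (15).

To exclude atoms, put $Y^a=Y(a+\cdot)-Y(a)$. By the Cameron–Martin theorem, its law on $[-2\lambda,2\lambda]$ tends to that of $Y$ in total variation as $a\to0$. Suppose that $|a|<\lambda$ and that the initial intervals for $Y$ and $Y^a$ are both central. After translation each is admissible for the other problem, so the final point for $Y^a$ is $Z(\lambda)-a$. Letting $a\to0$ and then $\lambda=2^k\tau\to\infty$, we get

$$\liminf_{a\to0}P[Z_\tau=z+a]\ge P[Z_\tau=z].$$

An atom at $z$ would thus produce uncountably many atoms, which is impossible. ∎

**Theorem 3.** Suppose that

(i) (M2) and (M3) hold;

(ii) $f$ is continuous on the line, unimodal, and strictly monotone on each side of $\theta$ wherever it is positive;

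(iii) $1-f(\theta+x)/f(\theta)\sim b|x|^\beta$ as $x\to0$, for some $b,\beta>0$.

Put $h_n=(nf(\theta)b^2)^{-1/(2\beta+1)}$ and $\tau_n=1/(f(\theta)h_n)$. Then

$$\sup_x\Big|P\Big[\frac{\theta_n-\theta}{h_n}\le x\Big]-P[Z_{\tau_n}\le x]\Big|\longrightarrow0.$$

In particular, if $f''(\theta)$ exists and is negative, then $\beta=2$ and $h_n=\{4f(\theta)/(nf''(\theta)^2)\}^{1/5}$.

**Proof.** Put $\kappa=bf(\theta)^{-\beta}$ and $\delta=f(\theta)h_n$, so that $n\kappa^2\delta^{2\beta+1}=1$. Let $\nu$ be the number of observations not exceeding $\theta$. For $\ell>0$ define

$$Y_{n,\ell}(s)=\frac{f(\theta)(X_{(\nu+l)}-\theta)-l/n}{\kappa\ell^{\beta+1}},\qquad l=\lceil n\ell s\rceil.$$

Among blocks of equal size, minimizing the length is the same as minimizing the increment of $Y_{n,\ell}$. By (iii),

$$f(\theta)\{Q(u_0+u)-\theta\}=u+\kappa\Psi(u)(1+o(1)),\qquad u\to0.$$

Therefore

$$Y_{n,\ell}(s)=\frac{U_{(\nu+l)}-u_0-l/n}{\kappa\ell^{\beta+1}}+\Psi\Big(\frac{U_{(\nu+l)}-u_0}{\ell}\Big)(1+o(1)),\tag{16}$$

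where the error term is uniform as $U_{(\nu+l)}\to u_0$.

*Step 1: the early choices are forgotten.* Call a block of size $m$ *central* if the average of its first and last indices is within $m/10$ of $\nu$. Let $H_j$ be the event that every shortest block of size $m_j$ with indices in $[\nu-2m_j,\nu+2m_j]$ is central.

Let $\ell=2^{-j}\ge\delta$ be small, and suppose that

$$\Delta_n([u_0-4\ell,u_0+4\ell])\le\zeta\kappa n\ell^{\beta+1}.$$

Counting the observations between $u_0$ and $U_{(\nu+l)}$ gives

$$|U_{(\nu+l)}-u_0-l/n|\le\zeta\kappa\ell^{\beta+1}+1/n,\qquad|l|\le3n\ell+1.$$

Note that $n\ell^{\beta+1}\ge n\delta^{\beta+1}\to\infty$. By (16), $Y_{n,\ell}$ is then as close to $\Psi$ on $[-3,3]$ as we wish, provided $\zeta$ and $\ell$ are small and $n$ is large. This implies $H_j$. By Lemma 1, there is $j_0$ such that for all large $n$,

$$P(H_j^c)\le C\exp\{-c(2^{-j}/\delta)^{2\beta+1}\},\qquad j\ge j_0,\quad2^{-j}\ge\delta.\tag{17}$$

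If $B_{j-1}$ is central, its indices lie in $[\nu-2m_j,\nu+2m_j]$, and it contains every central block of size $m_j$. On $H_j$, therefore, $B_j$ is central and is a shortest block in that whole index range.

To start this induction, fix $j\ge1$. By (ii), the shortest interval of probability $2^{-j}$ is unique. It is a level set of $f$, and each such set contains the next in its interior. By Lemma 1 the empirical distribution function converges uniformly in probability. Hence the endpoints of any shortest block of size $m_j$ in the whole sample converge in probability to those of the level set.

So, with probability tending to one, these blocks are nested for $j\le j_0$, and $B_{j_0}$ is a shortest block of its size in the whole sample. By (iii), small level sets have asymptotically equal probability on the two sides of $\theta$. After enlarging $j_0$, the block $B_{j_0}$ is thus central with probability tending to one.

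*Step 2: the local process.* Take $\ell=\delta$, so that $\kappa\delta^{\beta+1}=\sqrt{\delta/n}$. Write $U_{(\nu+l)}=u_0+\delta\tilde s$. Then

$$n\delta\tilde s+\sqrt{n\delta}\,W_n(\tilde s-)\le l\le n\delta\tilde s+\sqrt{n\delta}\,W_n(\tilde s).$$

Lemma 2 and (16) give, uniformly for $s$ in compact sets,

$$\tilde s=s+o_P(1),\qquad Y_{n,\delta}(s)=-W_n(s)+\Psi(s)+o_P(1).$$

Hence $Y_{n,\delta}$ converges in distribution to $Y$, and $(X_{(\nu+l)}-\theta)/h_n=s+o_P(1)$.

*Step 3: conclusion.* Every subsequence has a further subsequence along which $2^{-k_n}\tau_n\to\tau\in[1,2]$ for some integers $k_n$. Fix a large $\lambda=2^k\tau$ and put $j_n=k_n-k$. Then $2^{-j_n}/\delta\to\lambda$.

By Step 1 and (17), $B_{j_n}$ is a shortest block of its size with indices in $[\nu-2m_{j_n},\nu+2m_{j_n}]$, except with probability $C\exp(-c\lambda^{2\beta+1})+o(1)$. Outside this exceptional event, the stages from $j_n$ onward are a grid version of the procedure defining $Z(\lambda)$, applied to $Y_{n,\delta}$.

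By Step 2, stability and the extended continuous mapping theorem, the output of that grid procedure converges in distribution to $Z(\lambda)$, however ties are broken. Let $k\to\infty$ and use (15). We find that $(\theta_n-\theta)/h_n$ converges in distribution to $Z_\tau$ along the subsequence. By Lemma 3, so does $Z_{\tau_n}$. Since $Z_\tau$ has no atoms, both sequences of distribution functions converge uniformly. This proves the theorem. ∎

Symmetry of the limit lets us use the convex hull method of Kuchibhotla, Balakrishnan and Wasserman (2024). No estimate of $\beta$, $b$, $f(\theta)$ or the mixing coefficients is needed.

**Corollary 2.** Under the conditions of Theorem 3, fix $K\ge2$. Take $K$ stretches of the series, each of length asymptotic to $n/K$, separated by gaps tending to infinity. Let $\theta^{(1)},\dots,\theta^{(K)}$ be their half-sample modes. Then

$$P\big[\min_k\theta^{(k)}\le\theta\le\max_k\theta^{(k)}\big]\to1-2^{1-K},$$

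and the interval has length $O_P(n^{-1/(2\beta+1)})$.

**Proof.** By Theorem 3 and Lemma 3(c), each $\theta^{(k)}$ falls strictly on a given side of $\theta$ with probability tending to $1/2$. By uniform mixing, all $K$ do so with probability tending to $2^{-K}$. The length is bounded by Corollary 1. ∎

**Remark 3.** Every $Z_\tau$ occurs as a subsequential limit, because $\log\tau_n\to\infty$ with increments tending to zero. By Corollary 1 its tails are at most $C\exp(-cx^{2\beta+1})$, so it is not normal when $\beta>1/2$. We have not decided whether its law actually varies with $\tau$, that is, whether the full sequence fails to converge.

**Remark 4.** Under its conditions, Theorem 3 shows that the rate $n^{-1/5}$ at a smooth peak is exact. The half-sample mode therefore gains nothing from a third derivative, whereas a suitably tuned kernel estimate does. The optimality in Theorem 2 is relative to log-concave alternatives.
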